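# When a Fraction of the Neurons Fail

Claude

*Autonomous unpublished manuscript*

*Abstract*—Replication lets a neural network survive any prescribed *number* of faulty neurons, but the *fraction* of neurons that may fail shrinks as the task gets harder. We ask whether over-provisioning can keep this fraction constant when the size, the depth and the weights are unrestricted. The two classical failure models give opposite answers.

With crashes, it can. Every continuous function from the cube to $[0,1]$ is $\epsilon$-approximated by a two-layer sigmoid network that tolerates the worst-case crash of any fixed fraction $\delta<\epsilon/2$ of its neurons. This fraction is optimal up to a constant factor.

With Byzantine neurons, it cannot. Our main theorem concerns any network that $\epsilon$-approximates a function $F$ while a fraction $\delta$ of its neurons broadcast arbitrary values in $[0,1]$. We prove that a single-layer network of $K(\delta,\tau)$ neurons then approximates $F$ within $\epsilon+\tau$ on all but a fraction $\tau$ of the uniform or Gaussian inputs. The number $K$ is independent of the size, depth and weights of the original network, and of the input dimension.

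We give two applications. The first characterizes the families of functions that can be protected against a constant fraction of Byzantine neurons: they are exactly those that replication already protects. The second builds a robust network for any such function from Gaussian examples in polynomial time.

## I. Introduction

In a brain or on a neuromorphic chip, each neuron is a physical device that can break on its own. El Mhamdi and Guerraoui [1] accordingly studied a neural network as a distributed system, whose neurons may *crash* or become *Byzantine*. They sought the relation between the over-provisioning of a network and the failures it can mask without retraining. Their answer is a sufficient condition, the Forward Error Propagation bound, computed from the widths and the largest weights of a given network. In that bound, a crash is a Byzantine failure of amplitude one.

A sufficient condition does not say what the best network for a task can achieve. The classical design is replication [2], [3]. Averaging many copies of a network of $K$ neurons masks as many failures as desired. However, one failure can spoil a whole copy, so the tolerated fraction is only of order $1/K$.

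There are good reasons to hope for more. Error-correcting codes tolerate a constant fraction of errors whatever the message length, and neurons have unbounded fan-in and real weights with which to encode and decode. This leads to our question: *which functions can be computed by a network that keeps its accuracy when any one percent of its neurons fail, if the network may be as large as we like?*

For crashes of sigmoid neurons, the answer is every continuous function, up to an error proportional to the crashed fraction (Theorem 1). For Byzantine neurons, the answer is only those functions that a network of *constant size* already computes on most inputs (Theorem 3). In particular, such a function depends essentially on a bounded number of directions of the input space. No redundant representation escapes this limit. The two failure models, which differ by a constant factor in the bounds of [1], thus lie at opposite extremes.

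The difficulty in Theorem 3 is that nothing bounds the weights. A neuron may amplify an arbitrarily small signal or rely on exact cancellations, and the construction for crashes shows that such amplification is useful. Moreover, a faulty neuron sends the same value to all its receivers, so a single choice of failures must mislead almost the whole next layer. We find that choice by maximizing a determinant. We then propagate backwards, from the output to the input, a random subnetwork of bounded size. Two inputs that this subnetwork rarely separates can be made to produce the same output (Theorem 4).

The line of work started in [1] continued with error bounds for a given network, under worst-case [4] and random [5] crashes. Universal approximation is known to survive *random* dropout [6], and there is a threshold theorem for randomly noisy neurons [7]. Boolean circuits can be protected against an almost linear number of adversarial errors per layer when their inputs are supplied in encoded form [8], [9]. Here the network receives the raw input. The results closest in form to Theorem 3 compress wide networks, assuming noise stability on the data [10], bounded normalized weights [11], or analyticity bounds [12]. Their size bounds involve such quantitative properties of the network, and [11] deduces a failure of universality from its weight constraint. We assume only fault tolerance, and our bound is dimension-free.

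Section II sets up the model. Section III treats crashes, and Section IV treats Byzantine failures. Section V gives the applications, the second of which addresses the question on the cost of building robust networks that closes [1]. Section VI discusses limitations.

## II. MODEL

### A. The Network as a Distributed System

**Neural computation.** A network has $L$ layers, with $N_l$ neurons in layer $l$ and $N=\sum_l N_l$ neurons in total. On input $x\in\mathbb R^d$ it computes
$$y^{(0)}=x,\qquad y^{(l)}=\varphi\big(W^{(l)}y^{(l-1)}+b^{(l)}\big),\qquad F_{neu}(x)=v\cdot y^{(L)}+v_0 .$$
Weights and biases are arbitrary real numbers. The inputs, the biases and the output node are reliable. We write $|\cdot|$ for the Euclidean norm.

**Activation function.** Except in Section III-B, $\varphi:\mathbb R\to[0,1]$ is nondecreasing, has limits $0$ and $1$, and is definable in the real field with exponentiation. Examples are the sigmoid $1/(1+e^{-s})$, the rescaled hyperbolic tangent, the step function and the clipped ReLU. We fix $\varphi$, and constants may depend on it.

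**Inputs.** The measure $\mu$ is either uniform on $[0,1]^d$ or standard Gaussian on $\mathbb R^d$. After centering, which only changes the first biases, a vector $x\sim\mu$ has two properties.

- **(M1)** If $B$ has $k$ orthonormal rows, then $Bx$ has density at most $2^k$, and $\mathbb E|Bx|^2\le k$.
- **(M2)** A $\Lambda$-Lipschitz function of $x$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$.

For the cube, the density bound holds because sections of codimension $k$ have volume at most $2^{k/2}$ [13]. Property (M2) is Gaussian concentration [14]. It passes to the cube, whose measure is a 1-Lipschitz image of the Gaussian.

### B. Failures and Robustness

**Definition 1.** *(Failures) A crashed neuron broadcasts $0$. A Byzantine neuron broadcasts an arbitrary value in $[0,1]$, the same to all its receivers. We write $F_{fail}(x)$ for the output of an execution with failures.*

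This Byzantine adversary is weak. Our impossibility result therefore also holds for any transmission capacity $C\ge1$ in the sense of [1].

**Definition 2.** *(Robustness) Let $F:X\to[0,1]$, where $X\subseteq\mathbb R^d$ and $F$ are measurable, and let $0<\delta<1$. A network is an $\epsilon$-approximation of $F$ on $X$ that tolerates a fraction $\delta$ of failures if $|F(x)-F_{fail}(x)|\le\epsilon$ for every $x\in X$ and every execution with at most $\lceil\delta N\rceil$ faulty neurons.*

**Lemma 1.** *For such a network, in either failure model, either $L<1/\delta$ or $F$ is within $\epsilon$ of a constant on $X$.*

*Proof:* If $L\ge1/\delta$, some layer has at most $\delta N$ neurons. Setting all of them to $0$ makes the output independent of $x$. ∎

### C. Over-Provisioning

We record what replication achieves.

**Lemma 2.** *Let $0<\tau\le1$. If a network of $K$ neurons is within $\epsilon$ of $F$ on $X$, then $F$ has an $(\epsilon+\tau)$-approximation on $X$ that tolerates a fraction $\tau/(5(K+1))$ of Byzantine neurons.*

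*Proof:* Take any integer $f\ge1$, and run $q=f\lceil4/\tau\rceil$ copies of the network side by side. Feed copy $i$ to a new neuron $\varphi(\lambda(F_{neu}-i/q))$, and average these $q$ neurons. For large $\lambda$, all but at most one of them are within $1/q$ of $\mathbf 1[i/q<F_{neu}]$. The average is then within $3/q$ of $F_{neu}$ clipped to $[0,1]$. Each failure affects one term, so $f$ failures leave an error of at most $\epsilon+(f+3)/q\le\epsilon+\tau$. The network has $q(K+1)\le5f(K+1)/\tau$ neurons. ∎

## III. CRASHES

### A. Universality with a Constant Fraction of Crashes

We start with the simpler failure model. Each second-layer neuron will compare a Gaussian kernel average of $F$ with a threshold. Far to the left, the sigmoid is an exponential up to a factor of two. Shifting all the slopes that a neuron reads therefore essentially multiplies its input by a positive number, which does not affect the comparison. Different neurons use different shifts. They share the first layer, yet on any given input they depend on different neurons of it.

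**Theorem 1.** *Let $\varphi$ be the sigmoid, let $F:[0,1]^d\to[0,1]$ be continuous, and let $\tau>0$. There are arbitrarily large two-layer networks such that, for every $f$, every set of $f$ crashed neurons and every $x\in[0,1]^d$,*
$$|F(x)-F_{fail}(x)|\le\tau+2f/N .$$
*Hence, for every $\delta<\epsilon/2$, $F$ has an $\epsilon$-approximation that tolerates a fraction $\delta$ of crashes. If $F$ takes the values $0$ and $1$ and $\epsilon<1/2$, no network achieves $\delta>4\epsilon/(1-2\epsilon)$.*

*Proof:* **Construction.** Put $\alpha=\tau/10$, and choose in turn:

- an integer $n$ such that $|F(x)-F(x')|\le\alpha$ whenever $|x-x'|\le\sqrt d/n$;
- $\lambda>0$ such that $2(n+1)^de^{-3\lambda d/4}\le\alpha$;
- an integer $q$ so large that $N_2=q^d\ge1/\alpha$ and $N_1=(q+n)^d\le(1+\alpha)N_2$.

The first layer has a neuron
$$y_a=\varphi(2\lambda n\,a\cdot x-t)\qquad\text{for each }a\in\{0,\dots,q+n-1\}^d,$$
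where $t=2\lambda nd(q+n)$. Its argument $s$ is never positive, so $e^s/2\le\varphi(s)\le e^s$.

The second layer has a neuron for each $b\in\{0,\dots,q-1\}^d$. Assign to these neurons the thresholds $\theta_b\in\{1/N_2,2/N_2,\dots,1\}$, each used once. Neuron $b$ receives
$$s_b=\Lambda\sum_{z\in\{0,\dots,n\}^d}\big(F(z/n)-\theta_b\big)\,\omega_{b,z},\qquad \omega_{b,z}=e^{-\lambda|z|^2}y_{b+z}.$$
Here $\Lambda>0$ satisfies $\varphi(-\Lambda\omega\alpha)\le\alpha$, where $\omega=\frac12e^{-\lambda dn^2-t}$. The output is the average of the second layer.

**Upper bound.** Fix $x$ and the crashes. Let $z^*$ be a grid point nearest to $nx$, so that $|z^*-nx|^2\le d/4$. Call $b$ *intact* if neither the second-layer neuron $b$ nor the first-layer neuron $b+z^*$ has crashed. The map $b\mapsto b+z^*$ is injective, so at most $f$ indices are not intact.

Let $b$ be intact. Completing the square gives a number $C>0$, independent of $z$, such that $0\le\omega_{b,z}\le Ce^{-\lambda|z-nx|^2}$ for all $z$. For $z=z^*$, at least half of this upper bound is attained. By the choice of $\lambda$, the points with $|z-nx|^2>d$ have total weight at most $\alpha\,\omega_{b,z^*}$. The average of the values $F(z/n)$ with weights $\omega_{b,z}$ is therefore within $2\alpha$ of $F(x)$.

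We also have $\omega_{b,z^*}\ge\omega$. If $|\theta_b-F(x)|\ge3\alpha$, it follows that $s_b$ has the sign of $F(x)-\theta_b$ and that $|s_b|\ge\Lambda\omega\alpha$. Neuron $b$ is then within $\alpha$ of $\mathbf 1[\theta_b<F(x)]$.

These indicators average to within $\alpha$ of $F(x)$, and at most $7\alpha N_2$ thresholds lie within $3\alpha$ of $F(x)$. The error is thus at most $9\alpha+f/N_2\le10\alpha+2f/N$.

**Tightness.** Let $F(x_0)=0$ and $F(x_1)=1$. For a neuron $i$ of the last layer, put $t_i=v_iy_i(x_1)$ if $v_i>0$, and $t_i=|v_i|y_i(x_0)$ otherwise. Then
$$\sum_it_i\ge F_{neu}(x_1)-F_{neu}(x_0)\ge1-2\epsilon .$$
The $\lceil\delta N_L\rceil$ largest $t_i$ sum to at least $\delta(1-2\epsilon)$. Those with $v_i>0$ sum to at most $2\epsilon$, since they may crash together on input $x_1$. The same holds for the others on input $x_0$. Hence $\delta(1-2\epsilon)\le4\epsilon$. ∎

### B. The Role of the Activation Function

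Theorem 1 fails for piecewise affine activations. Let $F_n$ be the triangle wave on $[0,1]$ that takes the values $0$ and $1$ alternately at the multiples of $1/(2n)$. The next bound resembles the count of affine pieces in [15], with the width replaced by $1/\delta$.

**Theorem 2.** *Let $\varphi$ be piecewise affine with $m\ge1$ breakpoints, for instance the ReLU. If $\epsilon<1/2$ and an $\epsilon$-approximation of $F_n$ on $[0,1]$ tolerates a fraction $\delta$ of crashes, then $n\le2\lceil m/\delta\rceil^{1/\delta}$.*

*Proof:* Put $q=\lceil m/\delta\rceil$. Suppose that, given the crashes chosen so far, the sums received by layer $l$ are affine on an open interval $I$. For $l=1$, take $I=(0,1)$. The neurons of layer $l$ have at most $mN_l$ breakpoints in $I$. Cut $I$ into $q$ equal open intervals. One of them contains breakpoints of at most $\delta N_l$ neurons. Crash those neurons, and continue on that interval.

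After at most $\delta N$ crashes, the output is affine on an interval of length $q^{-L}$. This interval cannot contain three consecutive extrema of $F_n$, so $q^{-L}\le2/n$. Lemma 1 gives $L<1/\delta$. ∎

## IV. BYZANTINE FAILURES

This section proves the main result.

**Theorem 3.** *For all $\delta,\tau\in(0,1)$ there is a number $K=K(\delta,\tau)$ with the following property. Suppose that, in any dimension $d$, some network is an $\epsilon$-approximation of $F$ on $X$ that tolerates a fraction $\delta$ of Byzantine neurons. Then there is a single-layer network $F_K$ with at most $K$ neurons such that*
$$\mu\{x\in X:\ |F(x)-F_K(x)|>\epsilon+\tau\}\le\tau .$$

### A. Probes

Let $\mathcal G(j,k)$ be the set of functions $\mathbb R^k\to\mathbb R$ computed by networks with at most $j$ layers, each of at most $k$ neurons. It includes the affine functions, and it is closed under precomposition with affine maps of $\mathbb R^k$.

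**Definition 3.** *(Probe) A $(j,k)$-probe on $\mathbb R^n$ is a map $T(y)=\mathbf 1[g(Ay)>0]$, where $A$ is a $k\times n$ matrix and $g\in\mathcal G(j,k)$. A random probe is a random pair $(A,g)$ in which $A$ takes finitely many values. For a random probe, we write*
$$d_T(y,y')=\Pr[T(y)\ne T(y')].$$

The next lemma takes the place of a bound on the weights. Its proof is a standard counting argument of tame geometry [16].

**Lemma 3.** *For all $j,k$ and $\theta\in(0,1)$ there is $r=r(j,k,\theta)>0$ with the following property. Let $g\in\mathcal G(j,k)$, and let $t\in\mathbb R^k$ be random, with density at most $2^k$ and $\mathbb E|t|^2\le k$. With probability at least $1-\theta$, the function $\mathbf 1[g>0]$ is constant on the closed ball of radius $r$ around $t$.*

*Proof:* Let $Z$ be the boundary of $\{g>0\}$. As the parameters of $g$ vary, these sets form finitely many definable families in the real exponential field, which is o-minimal [17]. Hence $Z$ has measure zero, and its intersection with any affine subspace has at most $s=s(j,k)$ connected components [18].

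Let $r\le1\le\rho$. Take a cubic grid of mesh $r$, shifted so that no vertex lies in $Z$. If a closed cell meets $Z$, consider a face of least dimension $i\ge1$ that meets $Z$. The relative boundary of this face misses $Z$. Its relative interior therefore contains a whole component of the intersection of $Z$ with the $i$-plane that it spans. Each $i$-plane of the grid contains at most $s$ such faces, and each face belongs to at most $2^k$ cells.

Only $O((\rho/r)^{k-i})$ grid planes of dimension $i$ meet $[-\rho-2,\rho+2]^k$. So $O((\rho/r)^{k-1})$ cells meet $Z\cap[-\rho-1,\rho+1]^k$, where the constant depends only on $j$ and $k$. The points of $[-\rho,\rho]^k$ within distance $r$ of $Z$ thus have volume $O(\rho^{k-1}r)$.

Choose $\rho^2=2k/\theta$, so that $\Pr[|t|>\rho]\le\theta/2$, and then choose $r$ small enough. On a ball that misses $Z$, the function $\mathbf 1[g>0]$ is constant. ∎

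### B. Choosing the Failures

For a positive semidefinite matrix $M$, define
$$\|z\|_M=\sup\{\xi\cdot z:\ \xi^\top M\xi\le1\}.$$
This equals $(z^\top M^+z)^{1/2}$ on the range of $M$, and $+\infty$ elsewhere. It measures $z$ against a Gaussian noise of covariance $M$, and it decreases when $M$ increases.

Let $A$ have columns $a_1,\dots,a_n\in\mathbb R^k$. For $S\subseteq\{1,\dots,n\}$, let $A_S$ be $A$ with the columns outside $S$ set to zero. Put
$$G_S=A_SA_S^\top,\qquad \ell(A,S)=\sum_{i\notin S}\min\big(1,\|a_i\|_{G_S}^2\big).$$

The first lemma says that noise on a random set of neurons dominates each of the others, with few exceptions. The argument is that of [19].

**Lemma 4.** *If $S$ contains each index independently with probability $q$, then $\mathbb E\,\ell(A,S)\le2k/q$.*

*Proof:* The number $t_i=\|a_i\|^2_{G_{S\cup\{i\}}}$ is independent of the event $i\in S$. Therefore
$$q\sum_i\mathbb E\,t_i=\mathbb E\sum_{i\in S}t_i=\mathbb E\operatorname{rank}G_S\le k.$$
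For $i\notin S$ and $u=\|a_i\|^2_{G_S}$, the Sherman–Morrison formula gives $t_i=u/(1+u)$, read as $1$ when $u=\infty$. This is at least $\min(1,u)/2$. ∎

Many small columns can still add up to a large signal. The second lemma gives one correlated noise that is comparable to every such signal, for most probes at once. It follows the optimality argument for D-optimal designs [20].

**Lemma 5.** *Let $B$ be a random $k\times n$ matrix with finitely many values. There are a positive semidefinite $n\times n$ matrix $Q$ with unit diagonal and a probability vector $\pi$ such that*
$$\mathbb E\,\|By\|^2_{BQB^\top}\le k\sum_i\pi_iy_i^2\qquad\text{for all }y\in\mathbb R^n. \tag{1}$$

*Proof:* The norm in (1) depends on $B$ only through its row space. We may thus replace each nonzero value of $B$ by a matrix with independent rows. A zero value contributes nothing and is omitted.

Maximize $\mathbb E\log\det(BQB^\top)$ over the compact convex set of positive semidefinite matrices with unit diagonal. The objective is upper semicontinuous and is finite at the identity. So a maximizer $Q$ exists, and it makes every $BQB^\top$ invertible.

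The gradient at $Q$ is $\Gamma=\mathbb E\,B^\top(BQB^\top)^{-1}B$. By optimality, $\operatorname{tr}(\Gamma Q')\le\operatorname{tr}(\Gamma Q)\le k$ for every feasible $Q'$. Semidefinite duality applies because the identity is strictly feasible. It gives a diagonal matrix $D\succeq\Gamma$ of trace at most $k$. Increase $D$ until its trace is $k$, and set $\pi_i=D_{ii}/k$. The left side of (1) is $y^\top\Gamma y\le y^\top Dy$. ∎

### C. Backward Propagation of Probes

The central step shows that, in the presence of Byzantine neurons, a probe reading a whole layer is controlled by probes reading boundedly many of its neurons. The split into a head and a tail is in the spirit of the analysis of a single halfspace in [21].

**Lemma 6.** *For all $j,k$ and $\delta,\eta\in(0,1)$ there are $m$ and $\eta'\in(0,1)$ such that the following holds for every $n$. For every random $(j,k)$-probe $T$ on $\mathbb R^n$, there is a random $(j,k)$-probe $T'$ with two properties.*

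1. *The matrix of $T'$ always has at most $m$ nonzero columns.*
2. *Let $y,y'\in[0,1]^n$ satisfy $d_{T'}(y,y')\le\eta'$. Then one can overwrite a common set of at most $\delta n$ coordinates of $y$ and $y'$ with common values in $[0,1]$, so that the resulting vectors satisfy $d_T(\tilde y,\tilde y')\le\eta$.*

*Proof:* **Constants.** Write $[s]$ for $s$ clipped to $[-\frac12,\frac12]$, coordinatewise for vectors. For a standard normal variable $\zeta$, the quantity $\kappa(\sigma)=\mathbb E([\sigma\zeta]/\sigma-\zeta)^2$ tends to $0$ with $\sigma$. Set
$$\theta=\eta/12,\qquad m=\lceil54k/(\delta\theta)\rceil,\qquad r=r(j,k,\theta),\qquad \nu=\theta r^2/16 .$$
Then choose in turn:

- $\sigma>0$ with $k\kappa(\sigma)\le\nu$;
- $p>0$ with $pm\le\theta$, $\;p\le\delta\theta/2$ and $pm/\sigma^2\le\nu$;
- $\beta>0$ with $\beta^2=k/(\theta\sigma^2p^2)$;
- $\eta'>0$ with $2k\eta'/(\sigma p)^2\le\nu$ and $e^{\beta^2/2}\sqrt{2\eta'}\le\theta$.

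None of these depends on $n$ or on $T$.

**Head and tail.** Let $T$ be given by the random pair $(A,g)$. Apply Lemma 4 with $q=\delta/9$. By two uses of Markov's inequality, there is a fixed set $S$ with
$$|S|\le\delta n/3,\qquad \mathbb E_A\,\ell(A,S)\le54k/\delta .$$
Write $G=G_S$. Call $A$ *exceptional* if $\ell(A,S)>m$, which has probability at most $\theta$.

If $A$ is not exceptional, its head is $H=\{i\notin S:\|a_i\|_G>1\}$, and its tail $J$ consists of the other indices outside $S$. If $A$ is exceptional, put $H=J=\emptyset$. In both cases
$$|H|\le m,\qquad\sum_{i\in J}\|a_i\|_G^2\le m. \tag{2}$$

**The new probe.** Apply Lemma 5 to the random matrix $A_J$ to obtain $Q$ and $\pi$. Put
$$M=\sigma^2\big(G+p^2A_JQA_J^\top\big),\qquad c=\tfrac12(A_S+pA_J)\mathbf 1,$$
where $\mathbf 1$ is the all-ones vector. The probe $T'$ is one of the following two, with probability $1/2$ each:

- $T_1(y)=\mathbf 1[g(A_Hy+c+z)>0]$, where $(A,g)$ is drawn as in $T$, and then $z\sim\mathcal N(0,M)$;
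- $T_2(y)=\mathbf 1[y_i>t]$, where $i\sim\pi$ and $t$ is uniform in $[0,1]$.

Property 1 holds by (2). Now fix $y,y'$ with $d_{T'}(y,y')\le\eta'$. Then
$$d_{T_1}(y,y')\le2\eta',\qquad\sum_i\pi_i|y_i-y_i'|\le2\eta'. \tag{3}$$

**The failures.** Draw $u\sim\mathcal N(0,I_n)$, $w\sim\mathcal N(0,Q)$, and a set $R$ that contains each index outside $S$ independently with probability $p$. These three are independent of each other and of $(A,g)$. In both $y$ and $y'$, overwrite each coordinate $i\in S$ with $\frac12+[\sigma u_i]$, and each coordinate $i\in R$ with $\frac12+[\sigma w_i]$.

Each of the following events has probability at most $\theta$:
$$A\text{ is exceptional},\qquad R\cap H\ne\emptyset,\qquad|S\cup R|>\delta n. \tag{4}$$
Outside these events, expanding the definitions gives
$$A\tilde y=A_Hy+c+s(y)+z+e_1+e_2+e_3(y), \tag{5}$$
and the same identity for $y'$, where
$$s(y)=(1-p)A_Jy,\qquad z=\sigma A_Su+\sigma pA_Jw,$$
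$$e_1=A_S([\sigma u]-\sigma u),\qquad e_2=pA_J([\sigma w]-\sigma w),$$
$$e_3(y)=\sum_{i\in J}(\mathbf 1[i\in R]-p)\big(\tfrac12+[\sigma w_i]-y_i\big)a_i .$$
Given $(A,g)$, the vector $z$ has law $\mathcal N(0,M)$.

**The error terms.** We first use $M\succeq\sigma^2G$. Given $A$ and $w$, both $e_1$ and $e_3(y)$ are sums of independent centered vectors. Since $\sum_{i\in S}\|a_i\|_G^2\le k$, and by (2),
$$\mathbb E\|e_1\|_M^2\le k\kappa(\sigma),\qquad \mathbb E\|e_3(y)\|_M^2\le pm/\sigma^2 .$$
The second bound also holds for $e_3(y')$.

Next we use $M\succeq(\sigma p)^2A_JQA_J^\top$, together with (1) and (3). Since $w$ is independent of $A$,
$$\mathbb E\|e_2\|_M^2\le k\kappa(\sigma),\qquad \mathbb E\|s(y')-s(y)\|_M^2\le\frac{2k\eta'}{(\sigma p)^2},\qquad \mathbb E\|s(y)\|_M^2\le\frac{k}{(\sigma p)^2}. \tag{6}$$
So each of the five vectors $e_1$, $e_2$, $e_3(y)$, $e_3(y')$ and $s(y')-s(y)$ has mean squared $M$-norm at most $\nu$. Except with probability $5\theta$, all five have $M$-norm at most $r/4$.

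**Removing the errors.** Define
$$Y=\mathbf 1[g(A_Hy+c+s(y)+z)>0],\qquad Y'=\mathbf 1[g(A_Hy'+c+s(y)+z)>0].$$
Note that both expressions contain $s(y)$. Given $(A,g)$, the vector $z$ is distributed as $M^{1/2}t$ with $t$ standard Gaussian in $\mathbb R^k$. Apply Lemma 3 to
$$t\mapsto g(A_Hy+c+s(y)+M^{1/2}t).$$
Except with probability $\theta$, no perturbation of $z$ of $M$-norm at most $r$ changes $Y$. The same holds for $Y'$. By (5), outside the events excluded so far, $T(\tilde y)=Y$ and $T(\tilde y')=Y'$.

**Removing the tail.** By (6), $\|s(y)\|_M\le\beta$ except with probability $\theta$. Fix a pair $(A,g)$ for which this bound holds. The density of $\mathcal N(s(y),M)$ with respect to $\mathcal N(0,M)$ then has second moment at most $e^{\beta^2}$. The Cauchy–Schwarz inequality gives
$$\Pr[Y\ne Y'\mid A,g]\le e^{\beta^2/2}\,\Pr[T_1(y)\ne T_1(y')\mid A,g]^{1/2}.$$
By Jensen's inequality and (3), $\Pr[Y\ne Y']\le\theta+e^{\beta^2/2}\sqrt{2\eta'}\le2\theta$.

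**Conclusion.** The probability that $|S\cup R|>\delta n$ or $T(\tilde y)\ne T(\tilde y')$ is at most $(3+5+2+2)\theta=\eta$. Hence, for some value of $(u,w,R)$, the conditional probability of this event is at most $\eta<1$. For that value, $|S\cup R|\le\delta n$ and $d_T(\tilde y,\tilde y')\le\eta$. ∎

We now apply Lemma 6 once per layer. The result involves no input distribution.

**Theorem 4.** *For all $L$ and $\delta\in(0,1)$ there are $k$ and $\eta\in(0,1)$ such that every $L$-layer network admits a random $(L,k)$-probe $T$ on its input space with the following property. Whenever $d_T(x,x')\le\eta$, some execution on $x$ and some execution on $x'$ have the same output. Each has at most $\delta N_l$ Byzantine neurons in every layer $l<L$, and at most $\lceil\delta N_L\rceil$ in layer $L$.*

*Proof:* For $l=L-1,\dots,0$, we construct a random $(L-l,k_l)$-probe $T^{(l)}$ and a number $\eta_l$, where $k_l$ and $\eta_l$ depend only on $L-l$ and $\delta$. They satisfy the following invariant. If the vectors broadcast by layer $l$ in two executions are within $\eta_l$ for $d_{T^{(l)}}$, then permitted failures in the later layers can make the two outputs equal. We may assume $v\ne0$.

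**Initiation.** On the last layer, consider the probe $\mathbf 1[y_i>t]$, where $i$ has probability $|v_i|/\|v\|_1$ and $t$ is uniform in $[0,1]$. If it separates $y$ from $y'$ with probability at most $\delta$, then
$$\sum_i|v_i||y_i-y_i'|\le\delta\|v\|_1 .$$
The $\lceil\delta N_L\rceil$ neurons with the largest $|v_i|$ carry total absolute weight at least $\delta\|v\|_1$. By choosing their values in the two executions, we can cancel the difference contributed by the other neurons. Let $T^{(L-1)}$ be this probe composed with the map computed by layer $L$, and put $k_{L-1}=1$ and $\eta_{L-1}=\delta$.

**Induction step.** Let $l\ge1$. Apply Lemma 6 to $T^{(l)}$ with $\eta=\eta_l$, obtaining $T'$, $m$ and $\eta'$. Let $T^{(l-1)}$ be $T'$ composed with the map computed by layer $l$, and put $\eta_{l-1}=\eta'$ and $k_{l-1}=\max(k_l,m)$.

Each realization of $T'$ reads at most $m$ neurons of layer $l$. These neurons become the first layer of the new probe, whose matrix consists of the corresponding rows of $W^{(l)}$, padded with zero rows. So $T^{(l-1)}$ is a random $(L-l+1,k_{l-1})$-probe. Property 2 of Lemma 6 supplies the failures in layer $l$ and preserves the invariant.

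Finally, take $T=T^{(0)}$. ∎

### D. From Probes to a Small Network

Each probe depends on few directions of the input, but different probes may use different directions. Concentration of measure shows that only the frequently used directions matter. The next lemma is a relative of the junta theorems of [22], [23].

**Lemma 7.** *For all $\Lambda>0$ and $\alpha\in(0,1)$ there is $n_0\ge1$ with the following property. Let $\Sigma\succeq0$ have trace at most $\Lambda^2$, and let $h:\mathbb R^d\to[0,1]$ satisfy*
$$|h(x)-h(x')|\le|\Sigma^{1/2}(x-x')|\qquad\text{for all }x,x'.$$
*Then there are a matrix $U$ with $n\le n_0$ orthonormal rows and a $\Lambda$-Lipschitz function $h_0:\mathbb R^n\to[0,1]$ such that $|h(x)-h_0(Ux)|\le\alpha$ outside a set of $\mu$-measure at most $\alpha$.*

*Proof:* We work with $\mu$ centered. Put $\gamma=\alpha/(4\Lambda)$ and $C=2e^{2/(\alpha\gamma^2)}$. Choose $c>0$ such that
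$$2C^ne^{-\alpha^2(n+1)/(8c)}\le\alpha/2\qquad\text{for all }n\ge0.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, followed by zeros. Let $n\ge0$ be least such that $(n+1)\lambda_{n+1}\le c$. Then $c\sum_{i\le n}1/i\le\Lambda^2$, so $n\le n_0:=e^{\Lambda^2/c}$.

Let the rows of $U$ be the first $n$ eigenvectors. Put $P=I-U^\top U$ and
$$h_0(s)=\mathbb E_{x\sim\mu}\,h(U^\top s+Px).$$
This function is $\Lambda$-Lipschitz. For fixed $s$, the function $x\mapsto h(U^\top s+Px)$ is $\sqrt{\lambda_{n+1}}$-Lipschitz. By (M2),
$$|h(U^\top s+Px)-h_0(s)|\le\alpha/2 \tag{7}$$
except with probability $2e^{-\alpha^2(n+1)/(8c)}$.

The number of points $s\in\gamma\mathbb Z^n$ with $|s|^2\le2n/\alpha$ is at most
$$\sum_{z\in\mathbb Z^n}e^{2n/(\alpha\gamma^2)-|z|^2}\le C^n .$$
So, with probability at least $1-\alpha$, inequality (7) holds at all these points, and also $|Ux|^2\le2n/\alpha$ by (M1).

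For such an $x$, round each coordinate of $Ux$ toward zero to obtain $s\in\gamma\mathbb Z^n$. Then (7) applies to $s$, and $|\Sigma^{1/2}U^\top(Ux-s)|\le\gamma\Lambda=\alpha/4$. Replacing $s$ by $Ux$ therefore changes each of the two terms of (7) by at most $\alpha/4$. ∎

*Proof of Theorem 3:* We work with $\mu$ centered. If $F$ is within $\epsilon$ of a constant, there is nothing to prove. By Lemma 1, it thus suffices to treat each of the finitely many depths $L<1/\delta$.

Take $T$, $k$ and $\eta$ from Theorem 4. The executions that it provides have at most $\sum_{l<L}\lfloor\delta N_l\rfloor+\lceil\delta N_L\rceil\le\lceil\delta N\rceil$ failures. Hence
$$x,x'\in X,\quad d_T(x,x')\le\eta\quad\Longrightarrow\quad|F(x)-F(x')|\le2\epsilon. \tag{8}$$

**Steady inputs.** Put $\alpha=\tau/3$ and $r=r(L,k,\alpha\eta/2)$. For a realization of $T$, let $P_T$ be the orthogonal projection onto the row space of its matrix. Call this realization *steady* at $x$ if $T(x')=T(x)$ whenever $|P_T(x'-x)|\le r$.

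Write $P_Tx$ in an orthonormal basis. If its dimension is less than $k$, append independent Gaussian coordinates that the probe ignores. By (M1) and Lemma 3, each realization is steady outside a set of measure $\alpha\eta/2$. Let $X_0$ be the set of $x\in X$ at which $T$ is steady with probability at least $1-\eta/2$. Fubini's theorem and Markov's inequality give $\mu(X\setminus X_0)\le\alpha$.

**A Lipschitz surrogate.** Put
$$\Sigma=\frac{2}{\eta r^2}\,\mathbb E\,P_T,\qquad\text{so that}\qquad\operatorname{tr}\Sigma\le\Lambda^2:=\frac{2k}{\eta r^2}.$$
Let $x,x'\in X_0$ satisfy $|\Sigma^{1/2}(x-x')|\le1$. Markov's inequality gives $\Pr[|P_T(x-x')|>r]\le\eta/2$, and so $d_T(x,x')\le\eta$. By (8), and because $F$ takes values in $[0,1]$, we get for all $x,x'\in X_0$
$$|F(x)-F(x')|\le2\epsilon+|\Sigma^{1/2}(x-x')| .$$
Consequently, the function
$$h(x)=\min\Big(1,\ \epsilon+\inf_{x'\in X_0}\big(F(x')+|\Sigma^{1/2}(x-x')|\big)\Big)$$
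is within $\epsilon$ of $F$ on $X_0$, and it satisfies the hypothesis of Lemma 7. That lemma yields
$$\mu\{x\in X:\ |F(x)-h_0(Ux)|>\epsilon+\alpha\}\le2\alpha, \tag{9}$$
where $U$ has at most $n_0$ rows and $h_0$ is $\Lambda$-Lipschitz. Both $n_0$ and $\Lambda$ are bounded in terms of $\delta$ and $\tau$.

**The small network.** Outside a further set of measure $\alpha$, the point $Ux$ lies in the ball of radius $\sqrt{n_0/\alpha}$. In each dimension $n\le n_0$, the $\Lambda$-Lipschitz functions from that ball to $[0,1]$ have a finite $\alpha/2$-net in the uniform norm. By the universality theorem [24], each member of these nets is within $\alpha/2$ of a single-layer network. Let $K$ be the largest size of these finitely many networks. One of them is within $\alpha$ of $h_0$ on the ball, and composing it with $U$ gives $F_K$. ∎

The exceptional set in Theorem 3 is necessary. Consider $F(x)=\frac1d\sum_i(2x_i-1)^2$ on the cube. For fixed $\epsilon$, it is approximated by a single layer of $O(d)$ neurons with output weights $O(1/d)$, which for large $d$ tolerates a constant fraction of Byzantine neurons. On the other hand, a network of $K$ neurons is constant on a central section of the cube of codimension at most $K$. The function $F$ vanishes at the center of that section and is at least $1-K/d$ at its vertices.

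## V. APPLICATIONS

### A. Which Functions Can Be Protected

Theorem 3 is a converse to replication.

**Corollary 1.** *Let $\mathcal F$ be a family of measurable functions with values in $[0,1]$, each with its own input dimension and its uniform or Gaussian input measure. The following are equivalent.*

1. *For every $\epsilon>0$ there is $\delta>0$ such that every $F\in\mathcal F$ has, on a set of measure at least $1-\epsilon$, an $\epsilon$-approximation that tolerates a fraction $\delta$ of Byzantine neurons.*
2. *For every $\epsilon>0$ there is $K$ such that every $F\in\mathcal F$ is, on a set of measure at least $1-\epsilon$, within $\epsilon$ of a single-layer network with at most $K$ neurons.*

*Proof:* Use either hypothesis with $\epsilon/2$. Then apply Theorem 3 or Lemma 2, respectively, with $\tau=\epsilon/2$. ∎

The second condition can fail in two different ways. The triangle waves $F_n$ fail it because they oscillate: by o-minimality, the set where a univariate network of $K$ neurons exceeds $1/2$ is a union of boundedly many intervals. For these targets and a fixed small $\epsilon$, sigmoid networks tolerate a constant fraction of crashes, while the best tolerable Byzantine fraction tends to zero.

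The functions $\mathrm{sigmoid}\big((|x|^2-d)/\sqrt d\big)$ of a Gaussian input fail it because they depend on many directions. As $d$ grows, they have a nondegenerate limit law and become independent of any $K$ linear forms. So even estimating whether the input is longer than usual is incompatible with a constant Byzantine fraction.

### B. Robustness and Ease of Learning

The authors of [1] anticipate a trade-off between robustness and ease of learning, and ask for the computational cost of building a network that meets a robustness constraint. When a constant Byzantine fraction is achievable at all, the target turns out to be learnable in polynomial time, by a network that is itself robust. The fraction obtained is constant but may be smaller than the best possible. We use the dimension reduction of [25], and we count real arithmetic and eigendecomposition at their usual polynomial cost.

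**Theorem 5.** *For all $\delta,\tau\in(0,1)$ there are $\delta'>0$ and an algorithm, running in time polynomial in $d$, with the following guarantee. Let $\mu$ be Gaussian, and suppose that $F$ has an $\epsilon$-approximation on $\mathbb R^d$ that tolerates a fraction $\delta$ of Byzantine neurons. Given independent examples $(x,F(x))$, the algorithm returns, with probability at least $2/3$, a single-layer network such that*
$$\big\|\sup|F-F_{fail}|\,\big\|_{L^2(\mu)}\le\epsilon+\tau .$$
*The supremum is taken at each input, over the executions with at most $\lceil\delta'N\rceil$ Byzantine neurons.*

*Proof:* Put $\alpha=\tau/7$. All norms are in $L^2(\mu)$. Apply (9) with a small enough value of its parameter. We obtain a $\Lambda$-Lipschitz function $\psi$ with $\|F-\psi\|\le\epsilon+\alpha$, which depends only on the projection of $x$ onto a subspace $V$ of dimension at most $n_0$. Here $\Lambda$ and $n_0$ depend only on $\delta$ and $\tau$.

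Let $D=\lceil\Lambda^2/\alpha^2\rceil$. A subscript $D$ denotes truncation of the Hermite expansion at degree $D$. Then $\|\psi-\psi_D\|^2\le\mathbb E|\nabla\psi|^2/D\le\alpha^2$.

**Finding the directions.** Estimate the at most $(d+1)^D$ coefficients of $F_D$ by empirical means over $\lceil3(d+1)^D/\alpha^2\rceil$ examples. With probability at least $2/3$, the resulting polynomial $P$ satisfies $\|P-F_D\|\le\alpha$, and hence $\|P\|\le2$.

From the coefficients of $P$, compute $M=\mathbb E\,\nabla P\nabla P^\top$, which has trace at most $4D$. Let $W$ be spanned by the eigenvectors of $M$ with eigenvalue above $\alpha^2/n_0$. Then $\dim W\le4Dn_0/\alpha^2$.

For a subspace $E$, let $\Pi_E$ denote conditional expectation given the projection of $x$ onto $E$. The function $\Pi_{V+W}F_D$ is the best approximation of $F$ by a polynomial of degree at most $D$ on $V+W$. It is therefore at least as good as $\psi_D$.

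The orthogonal complement of $W$ in $V+W$ has an orthonormal basis of at most $n_0$ vectors $e$, each with $e^\top Me\le\alpha^2/n_0$. The Gaussian Poincaré inequality gives $\|\Pi_{V+W}P-\Pi_WP\|\le\alpha$. Hence
$$\|F-\Pi_WP\|\le\|F-\psi_D\|+\|F_D-P\|+\alpha\le\epsilon+4\alpha .$$

**Building the network.** In an orthonormal basis of $W$, the polynomial $\Pi_WP$ has bounded degree, boundedly many variables and norm at most $2$. Such polynomials have a finite $\alpha$-net. Each member of the net is within $\alpha$ of a single-layer network [26]. This finite table depends only on $\delta$ and $\tau$, and it is part of the algorithm. Selecting the entry nearest to $\Pi_WP$ gives a network with error at most $\epsilon+6\alpha$.

Let $K'\ge1$ and $w>0$ bound the sizes and the absolute output weights in the table. For any integer $f\ge1$, copy each neuron $q=f\lceil w/\alpha\rceil$ times and divide the output weights by $q$. Then $f$ Byzantine neurons move the output by at most $\alpha$. So $\delta'=1/(K'\lceil w/\alpha\rceil+1)$ suffices. ∎

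## VI. CONCLUDING REMARKS

Over-provisioning lets a sigmoid network tolerate a constant fraction of crashes for every continuous target. It gives a constant Byzantine fraction only for targets of bounded complexity. In particular, no analysis that treats a crash as an arbitrary bounded error, as Forward Error Propagation does, can establish Theorem 1.

Theorem 4 uses only a fraction $\delta$ of each layer. Theorem 3 therefore also holds under per-layer failure budgets, as in [1], with $K$ then depending on the depth as well.

The main theorem is qualitative. Its proof loses an exponential at every layer, so the resulting $K(\delta,\tau)$ is enormous, as is the exponent in Theorem 5. The true growth of $K$ is open. Theorem 3 also uses the layered architecture and properties (M1) and (M2), and it makes no claim about skip connections or arbitrary input distributions.

The networks of Theorem 1 have very large weights. Theorem 2 shows that ReLU networks cannot match them, but it does not decide whether crashes alone force ReLU networks to satisfy the conclusion of Theorem 3. We leave this question open.
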